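# How Many Auxiliary Variables Does Multi-Action Off-policy Evaluation Need? Exact Minimax Exponents under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) estimates the value of a new policy from logged trajectories. When several simultaneous actions share an unobserved confounder, a single auxiliary variable can identify this value, whereas classical instrumental variable methods need one instrument per action. In this paper, we determine what this saving costs in data. For Gaussian behaviour policies, with bounded rewards and otherwise unrestricted dynamics, we find the exact exponent of the minimax error. The result covers any number of actions, confounders and auxiliary variables, any horizon, and any Gaussian memory in the confounder. When each auxiliary variable moves one of $d$ equally confounded actions, the parametric rate requires more than $d/2$ of them. It requires all $d$ once the confounder is as strong as the action noise. With a single auxiliary variable, the error still decays polynomially, but with an exponent of order $1/(d\log d)$. An explicit importance sampling estimator attains the optimal exponent.

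## CCS Concepts

• **Computing methodologies → Reinforcement learning**.

## Keywords

Off-policy Evaluation, Multiple Actions, Auxiliary Variables, Minimax Rates

## 1 Introduction

Off-policy evaluation (OPE) lets a decision maker assess a policy before anyone is exposed to it. Consider a clinic that sets the doses of six drugs at every visit and wants to assess a new dosing rule from its records. A patient's unrecorded frailty affects all six doses, the response to them, and the patient's later condition. The clinic also records fluctuations in the supply of one drug, which affect the patient only through that dose.

Recent work shows that this one variable can be enough. Miao et al. [2] proved that a factor model for the treatments and a complete auxiliary variable identify the joint effect of all treatments, with no restriction on the outcome model. The authors of [1] carried this idea to Markov decision processes with multiple actions. Both papers emphasise that one auxiliary variable replaces one instrument per action.

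These results concern an infinite sample. A clinic deciding whether to find five more instruments has another question: *how does the attainable accuracy depend on the number of auxiliary variables?* We answer it for Gaussian behaviour policies, which include the factor model used in [2] to verify the identifying assumptions. Our contributions are as follows:

- We show that the minimax error from $n$ trajectories is $n^{-\min(\theta,1)/2+o(1)}$, where $\theta$ is an explicit function of two conditional covariance matrices. We also find the exact exponent for deterministic target policies.
- We give a simple criterion for the exponent $1/2$. The actions alone must explain at most half of the confounder variance that the actions and auxiliary variables explain together. Under strong confounding, this brings back the count of one instrument per action.
- For a scalar confounder, we show that the horizon affects the exponent only through the largest eigenvalue of the confounder's covariance over time.
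- We construct an estimator that attains the exponent, even when the behaviour model is estimated.

## 2 Related Work

### 2.1 Off-policy Evaluation

Importance sampling [3] converges at the rate $n^{-1/2}$ when its weights have finite variance. Limited overlap can force slower rates even when all confounders are observed [4, 5]. Deterministic policies with continuous actions are usually handled by kernel smoothing [6]. We combine this with Smolyak's construction [7], and the resulting term in our rate is the pointwise regression rate of Stone [8].

### 2.2 OPE with unobserved confounders

Wang and Blei [9] proposed to learn a confounder from the dependence among treatments. D'Amour [10] pointed out failures of identification, and the loss of overlap that occurs when many treatments reveal the confounder. The closest work to ours is [1, 2]. Example 1 of [2] is a one-step case of our model. It gives a Fourier inversion formula for the causal effect, without a convergence rate. Saha, Bates and Shah [11] obtain finite-sample bounds for multiple treatments, with a categorical confounder and a parametric outcome model.

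Proximal methods obtain root-$n$ estimators by assuming suitably regular bridge functions [12, 13]. Severini and Tripathi [14] showed that a condition of this kind is necessary in instrumental regression. Breunig and Johannes [15] give minimax rates for linear functionals over ellipsoids, under an assumed link between the operator and a chosen basis. Our one-step problem also concerns a linear functional, and we use the same classical pairing of series truncation with a two-point bound. However, we assume no bridge function, ellipsoid or link condition. The exponent is computed from the behaviour policy, and the result extends to the multi-step value, which is nonlinear in the dynamics.

Two further tools are borrowed. Hermite functions diagonalise Gaussian kernels by Mehler's formula, and have been used in lower bounds for normal mixtures [16, 17]. Hiding information in a random partition of a large state space is a device from lower bounds for offline reinforcement learning [18].

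## 3 Preliminaries

### 3.1 Data-Generating Process

At each step $t=1,\dots,T$ there is a state $S_t$ in a standard Borel space $\mathcal S$, an action vector $A_t\in\mathbb R^d$, an auxiliary vector $Z_t\in\mathbb R^k$, an unobserved confounder vector $U_t$, and a reward $R_t\in[0,1]$. The initial state has law $\nu$. We write $\phi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density and $\preceq$ for the semidefinite order.

**Assumption 1.**

*i. Gaussian behaviour: $A_t=b(S_t)+B_t$ for a bounded function $b$. The confounder path is $(U_1,\dots,U_T)=LU$, where $U\sim\mathcal N(0,I_q)$ and $L$ has full column rank. With $Z=(Z_t)_t$ and $B=(B_t)_t$, the vector $(U,Z,B)$ is centred Gaussian with nonsingular covariance $\Xi$, and is independent of $S_1$.*

*ii. Exclusion: given $(U,Z,B)$ and the trajectory up to $(S_t,A_t)$, the pair $(R_t,S_{t+1})$ is drawn from a kernel $p_t(\cdot\mid S_t,A_t,U_t)$.*

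The main example is the factor model with a scalar confounder,
$$B_t=\alpha U_t+HZ_t+\varepsilon_t,\qquad Z_t\sim\mathcal N(0,I_k),\quad \varepsilon_t\sim\mathcal N(0,\Psi).\tag{1}$$
Here $\Psi\succ0$ is diagonal, and all $Z_t,\varepsilon_t$ are independent of each other and of $U$. The confounder may be redrawn at each step, as in the simulation of [1], or fixed for each individual, as in its autism example.

### 3.2 Problem Formulation

We observe $n$ independent trajectories $(S_t,Z_t,A_t,R_t)_{t\le T}$. Let $G=T^{-1}\sum_tR_t$. The value $\eta^\pi$ is the mean of $G$ when actions are chosen by the target policy $\pi$. Fix a constant $\bar C>0$. We consider two settings.

- **Stochastic target.** The policy has a density $\pi(a\mid s)\le\bar C\,\mathbf 1\{|a|\le\bar C\}$. The kernels $p_t$ are arbitrary.
- **Deterministic target.** The policy takes an action $\pi(s)$ with $|\pi(s)|\le\bar C$. This action is logged with probability zero, so we impose smoothness of an integer order $\beta\ge1$. For all $t,s,u$ and measurable $|g|\le1$, the map $a\mapsto\int g\,dp_t(\cdot\mid s,a,u)$ is $C^\beta$, with partial derivatives of order $\beta$ bounded by $\bar C$.

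In each setting the minimax error is
$$\mathcal R_n=\inf_{\hat\eta}\ \sup_{p_1,\dots,p_T}\ \{\mathbb E(\hat\eta-\eta^\pi)^2\}^{1/2}.$$
The estimator may use $b$ and $\Xi$, which grants it everything that the equivalence assumption of [1, 2] provides. Proposition 5.2 allows them to be estimated. Constants $c,C>0$ and $o(1)$ terms may depend on everything except the kernels and the indices of our series expansions. The constants do not depend on $n$.

### 3.3 Challenges of evaluating policy value

Define
$$\Sigma_0=\operatorname{Var}(U\mid B),\qquad \Sigma_1=\operatorname{Var}(U\mid B,Z),$$
and let $f_B$ be the density of $B$. If $U$ were observed, one could use the ordinary importance weight
$$\frac{\prod_t\pi(A_t\mid S_t)}{f_B(B)}\cdot\frac{\phi_I(U)}{\phi_{\Sigma_0}(U-\mathbb E[U\mid B])}.\tag{2}$$
For a stochastic target, its variance is finite when $\Sigma_0\succ I/2$.

The first difficulty is that many actions make $\Sigma_0$ small. Each action vector is then seen with only a narrow range of confounder values. The second is that $U$ is hidden, so the reward is seen through a Gaussian blur of covariance $\Sigma_1$. For fixed actions, the auxiliary variables move the centre of this blur with covariance $\Sigma_0-\Sigma_1$. The value must be extrapolated from this movement.

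## 4 Minimax error of policy value

### 4.1 The Auxiliary Variables Assumption

**Assumption 2.** *Completeness: $\Sigma_0\succ\Sigma_1$.*

Equivalently, the coefficient of $Z$ in $\mathbb E[U\mid B,Z]$ has full row rank. For a one-step factor model, this is the condition for completeness in [2, Proposition 1]. In model (1) it says that $H^\top\Psi^{-1}\alpha\ne0$, so one variable entering one confounded action suffices.

Define
$$P=\Sigma_1^{-1},\qquad K=\Sigma_1^{-1/2}(\Sigma_0-\Sigma_1)\Sigma_1^{-1/2},\qquad\Lambda=(I+2K)^{1/2},$$
$$M=(\Lambda-I)(\Lambda+I)^{-1},\qquad Q=I-2\Lambda^{1/2}(\Lambda+P)^{-1}\Lambda^{1/2}.$$
Since $\Sigma_0\preceq I$, we have $P\succeq I+K\succ\Lambda\succ I$. All eigenvalues of $M$ and $Q$ therefore lie in $(0,1)$, and
$$\theta=\max\{\rho\ge0:\ Q\preceq M^\rho\}\tag{3}$$
is positive and finite.

### 4.2 The minimax exponent

**Theorem 4.1.** *Suppose that Assumptions 1–2 hold and $\mathcal S$ is infinite.*

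*i. For every stochastic target, $\mathcal R_n=n^{-\min(\theta,1)/2+o(1)}$. If $\theta>1$, then $\mathcal R_n\asymp n^{-1/2}$.*

*ii. For every deterministic target, $\mathcal R_n=n^{-\min\{\theta/2,\ \beta/(2\beta+d)\}+o(1)}$.*

*iii. We have $\theta\ge1$ if and only if $I-\Sigma_0\preceq\frac12(I-\Sigma_1)$. The same holds with both inequalities strict.*

*Proof.* See Appendix A.3. □

*Remark 1.* The proof expands the value in Hermite functions of the confounder. The matrix $Q$ controls how fast the contributions of these functions to the value decay. The matrix $M$ controls how fast they become invisible in the data. The exponent compares the two speeds.

*Remark 2.* If the triples $(U_t,Z_t,B_t)$ are i.i.d., all the matrices consist of identical diagonal blocks, so $\theta$ does not depend on $T$. The theorem then holds for finite $\mathcal S$ too. One applies the lower bound construction with $T=1$ to the first step, and makes later states and rewards constant.

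For model (1), the exponent has a closed form. Let $\gamma$ be the largest eigenvalue of $\operatorname{Cov}(U_1,\dots,U_T)$, and put
$$v_1=\alpha^\top\Psi^{-1}\alpha,\qquad v_0=\alpha^\top(\Psi+HH^\top)^{-1}\alpha,$$
$$\sigma^2=\frac1{1+\gamma v_1},\qquad\omega^2=\frac2{1+\gamma v_0}-\sigma^2.\tag{4}$$

**Corollary 4.2.** *In model (1) under Assumption 2, $\theta\ge1$ if and only if $v_0\le v_1/(2+\gamma v_1)$. Otherwise,*
$$\theta=\frac{\operatorname{artanh}(\sigma\omega)}{\operatorname{artanh}(\sigma/\omega)}.$$

Now let each auxiliary variable move one action:
$$B_{t,i}=\alpha_0U_t+h_0Z_{t,i}\mathbf 1\{i\le k\}+\varepsilon_{t,i},\qquad \Psi=I,\tag{5}$$
with $1\le k\le d$ and $\alpha_0h_0\neq0$. Let $\tau=h_0^2/(1+h_0^2)<1$ measure instrument strength, and let $v=\gamma d\alpha_0^2$ measure total confounding.

**Corollary 4.3.** *In model (5):*

*i. We have $\theta\ge1$ if and only if*
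$$\tau\,\frac kd\ \ge\ \frac{1+v}{2+v}.$$
*This always requires $k>d/2$. If $\gamma\alpha_0^2\ge1$, it requires $k=d$.*

*ii. Let $k=1$ and $d\to\infty$, with $\tau,\gamma$ fixed. If $\alpha_0$ is fixed, then $\theta\sim2/(\gamma\alpha_0^2\,d\log d)$. If instead $v$ is fixed, then $\theta\sim\log(1+2/v)/\log d$.*

*Proofs.* See Appendix A.4. □

*Remark 3.* Poor overlap alone does not explain these rates. If $v<1$, then $\Sigma_0\succ I/2$, and an analyst who observes $U$ attains $n^{-1/2}$ for every $d$ by (2). With one auxiliary variable, the exponent still tends to zero.

*Remark 4.* What matters is which actions the auxiliary variables reach. In model (1), $v_0$ is at least the sum of $\alpha_i^2/\Psi_{ii}$ over the actions they do not enter. Thus $\theta\ge1$ requires the actions they do enter to carry more than half of $v_1$. Conversely, one sufficiently strong variable with $H$ proportional to $\alpha$ gives $\theta>1$.

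*Remark 5.* For a stationary AR(1) confounder with unit variance and coefficient $\varrho$, we have $\gamma\le(1+|\varrho|)/(1-|\varrho|)$. The exponent is then bounded away from zero over all horizons. For a unit-variance confounder that is constant in time, $\gamma=T$, and Corollary 4.2 gives $\theta\asymp1/T$ as $T\to\infty$.

## 5 Estimation

Rotate $U$ so that $K$, and hence $\Lambda$ and $M$, are diagonal. Put
$$X=\Sigma_1^{-1/2}U,\qquad Y=\mathbb E[X\mid B,Z],\qquad m=\mathbb E[X\mid B].$$
Both $Y$ and $m$ are computable from a trajectory, and
$$X\sim\mathcal N(0,P),\qquad X\mid B,Z\sim\mathcal N(Y,I),\qquad Y\mid B\sim\mathcal N(m,K).\tag{6}$$

For a multi-index $j\in\mathbb N_0^q$, write $|j|=\sum_ij_i$ and $M^{\rho j}=\prod_iM_{ii}^{\rho j_i}$. Define dilated Hermite functions $e_j$ by
$$\sum_je_j(x)\frac{\zeta^j}{\sqrt{j!}}=\phi_{2\Lambda}(0)^{-1/2}\,e^{\zeta^\top\zeta/2}\,\phi_\Lambda\big(x-(2\Lambda)^{1/2}\zeta\big).\tag{7}$$
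Define $e_j^\pm$ by replacing the density $\phi_\Lambda$ in (7) with $\phi_{\Lambda\pm I}$, keeping its argument. Then
$$e_j^-*\phi_I=e_j,\qquad e_j*\phi_I=e_j^+.$$
Integrating (7) against $\phi_P$ gives the coefficients $c_j=\int e_j\phi_P$:
$$\sum_jc_j\frac{\zeta^j}{\sqrt{j!}}=c_0\exp(\zeta^\top Q\zeta/2),\qquad c_0=\frac{\phi_{\Lambda+P}(0)}{\phi_{2\Lambda}(0)^{1/2}}.\tag{8}$$

For possibly signed action densities $\varpi=(\varpi_1,\dots,\varpi_T)$, define the weight
$$W_j^\varpi=\frac{\prod_t\varpi_t(A_t\mid S_t)}{f_B(B)}\cdot\frac{e_j^-(Y)}{\phi_K(Y-m)}.$$
Let $\mathbb E_n$ denote the sample average. For a stochastic target, our estimator is
$$\hat\eta=\sum_{j:\ nM^j\ge1}c_j\,\mathbb E_n[GW_j^\pi].\tag{9}$$
The truncation is applied once to the whole trajectory, and there is no tuning parameter.

For a deterministic target, choose a bounded function $w$ supported on the unit ball of $\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,\beta-1$. Put
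$$\pi_i(a\mid s)=2^{id}w\big(2^i(a-\pi(s))\big)\quad(i\ge0),\qquad\pi_{-1}=0.$$
For $l\in\mathbb N_0^T$, let $\Delta_l$ use the signed density $\pi_{l_t}-\pi_{l_t-1}$ at step $t$. The estimator is
$$\hat\eta=\sum_{(j,l):\ nM^j\ge2^{(2\beta+d)|l|}}c_j\,\mathbb E_n[GW_j^{\Delta_l}].\tag{10}$$

**Theorem 5.1.** *Under Assumptions 1–2, let $0<\rho<\theta$. Uniformly over the kernels, the root mean squared error of (9) is $O(n^{-\rho/2})$ if $\rho\le1$. That of (10) is $O(n^{-\rho/2})$ if $\rho<2\beta/(2\beta+d)$.*

*Proof.* See Appendix A.2. □

In practice the behaviour model is fitted by regression and factor analysis, which recover $U$ only up to rotation [2]. A root-$n$ fit does not change the rate.

**Proposition 5.2.** *Let $(\hat b,\hat\Xi)$ come from an independent sample, with the $U$-block of $\hat\Xi$ equal to $I$. Suppose that, after a rotation of $U$,*
$$\|\hat b-b\|_\infty+\|\hat\Xi-\Xi\|=O_{\mathbb P}(n^{-1/2}).$$
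*Then (9) and (10), computed from $(\hat b,\hat\Xi)$, have error $O_{\mathbb P}(n^{-\rho/2})$ for the same $\rho$ as in Theorem 5.1.*

*Proof.* See Appendix A.5. □

## 6 Examples

The numbers in this section are evaluations of Corollary 4.2.

### 6.1 Weak confounding and strong instruments

Take model (5) with $d=6$, $v=1/2$, $\tau=0.9$ and a stochastic target. Observing the confounder would give the exponent $1/2$ in every column.

| Auxiliary variables $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Exponent $\min(\theta,1)/2$ | 0.24 | 0.32 | 0.40 | 0.50 | 0.50 | 0.50 |

### 6.2 A six-action example

The simulation in [1] uses $A_{t,i}=S_t+U_t+Z_{t,i}$ for six actions, with one of the $Z_{t,i}$, say the first, as the auxiliary variable. In that design the confounder can be recovered exactly, as $U_t=A_{t,1}-S_t-Z_{t,1}$.

Suppose that we add unit noise to the first action and replace the state term by a bounded function. The five unused instruments act as noise, so we obtain (5) with $k=\alpha_0=h_0=\gamma=1$. Then $\sigma^2=1/7$, $\omega^2=15/91$ and $\theta\approx0.093$. For the policy that sets all actions to one, the minimax exponent over bounded rewards is about $0.046$, for every $\beta\ge1$.

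## 7 Conclusion

In this paper, we determined the exact minimax exponent of multi-action OPE with auxiliary variables under Gaussian behaviour policies. One auxiliary variable identifies the value and yields a polynomial rate. In the scalar factor model, the parametric rate requires auxiliary variables that reach more than half of the confounding.

The result is a worst case over reward and transition models, so it does not preclude fast rates under a correct linear model. We have not determined the $n^{o(1)}$ factor, and our constants may grow quickly with $d$ and $T$. Non-Gaussian behaviour policies remain open.

## A Appendix

Throughout, $C_j$ denotes a quantity of the form $Ce^{C\sqrt{|j|}}$.

### A.1 Three lemmas

**Lemma A.1.** *The $e_j$ form an orthonormal basis of $L^2(\mathbb R^q)$, with $\|e_j\|_\infty\le1$ and $\|e_j\|_1\le C_j$. Uniformly for $m$ in a bounded set,*
$$\int e_j^\pm(y)^2\,\phi_K(y-m)^{\pm1}\,dy\le C_jM^{\pm j}.\tag{11}$$

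*Proof.* Everything factors over coordinates, so take $q=1$, $\Lambda=\lambda$ and $K=\kappa=(\lambda^2-1)/2$.

Equation (7) says that $e_j(x)=\lambda^{-1/4}\mathsf h_j(x/\sqrt\lambda)$, where the $\mathsf h_j$ are the standard orthonormal Hermite functions. These satisfy $|\mathsf h_j|\le1$ [19] and $\int x^2\mathsf h_j^2=j+1/2$. Cauchy–Schwarz with weight $1+x^2$ gives $\|e_j\|_1\le C\sqrt{j+1}$.

For (11), let $a=\lambda\pm1$, so that $2\kappa\pm a=\lambda(\lambda\pm1)>0$. We use two Gaussian identities:
$$\phi_a(y-x)\phi_a(y-x')=\phi_{2a}(x-x')\,\phi_{a/2}\big(y-\tfrac{x+x'}2\big),$$
$$\int\phi_{a/2}(y-x)\,\phi_\kappa(y-m)^{\pm1}dy=C\exp\Big\{\mp\frac{(x-m)^2}{2\kappa\pm a}\Big\}.$$
Let $E_\zeta^\pm$ be the generating function of the $e_j^\pm$. Applying both identities, the terms in $\zeta^2$ and $\xi^2$ cancel, leaving
$$\int E^\pm_\zeta(y)E^\pm_\xi(y)\,\phi_\kappa(y-m)^{\pm1}dy=C\exp\Big\{M^{\pm1}\zeta\xi\pm\frac{\sqrt{2\lambda}\,m(\zeta+\xi)-m^2}{\lambda(\lambda\pm1)}\Big\}.$$
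Gaussian decay permits differentiation under the integral. Thus the left side of (11) is $j!$ times the coefficient of $\zeta^j\xi^j$. For $\exp\{\mu\zeta\xi+z(\zeta+\xi)\}$ with $\mu>0$, that quantity is
$$\sum_{i=0}^j\frac{j!}{(j-i)!}\frac{\mu^{j-i}z^{2i}}{(i!)^2}\le\mu^j\sum_{i\ge0}\frac{(jz^2/\mu)^i}{(i!)^2}\le\mu^je^{2|z|\sqrt{j/\mu}}.\qquad\square$$

**Lemma A.2.** *i. If $0<\rho<\theta$, then $|c_j|\le Ce^{-c|j|}M^{\rho j/2}$.*

*ii. There are $c_*>0$ and multi-indices $j(N)$ with $|j(N)|=2N$ such that, as $N\to\infty$,*
$$M^{j(N)}=e^{-c_*N+o(N)},\qquad|c_{j(N)}|\ge M^{\theta j(N)/2}e^{-o(N)}.$$

*Proof.* Put $a_j=c_jM^{-\rho j/2}$ and $Q_\rho=M^{-\rho/2}QM^{-\rho/2}$. By (8),
$$\sum_ja_j\zeta^j/\sqrt{j!}=c_0\exp(\zeta^\top Q_\rho\zeta/2).\tag{12}$$
Terms of odd degree vanish. If $F$ is the homogeneous part of degree $2N$, then $\sum_{|j|=2N}a_j^2=F(\partial)F$, which is invariant under rotations of $\zeta$. Diagonalising $Q_\rho$, with eigenvalues $\mu_i$, gives
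$$\sum_{|j|=2N}a_j^2=c_0^2\sum_{N_1+\dots+N_q=N}\ \prod_i\binom{2N_i}{N_i}\frac{\mu_i^{2N_i}}{4^{N_i}}\le c_0^2(N+1)^q\|Q_\rho\|^{2N}.\tag{13}$$
For $\rho<\theta$ we have $0\prec Q\preceq M^\theta\prec M^\rho$, so $\|Q_\rho\|<1$. This proves (i).

For (ii), take $\rho=\theta$. Maximality in (3) gives $\|Q_\theta\|=1$, so $Q_\theta z=z$ for some unit vector $z$. The numbers $w_j=(2N)!\,z^{2j}/j!$, for $|j|=2N$, are multinomial probabilities. Evaluate the degree-$2N$ part of (12) at $z$ and multiply by $\sqrt{(2N)!}$. This yields
$$\sum_{|j|=2N}|a_j|\sqrt{w_j}\ \ge\ c_0\frac{\sqrt{(2N)!}}{2^NN!}\ \ge\ cN^{-1/4}.\tag{14}$$

Under $(w_j)$, the variable $-\log M^j$ is a sum of $2N$ bounded i.i.d. terms. Its mean is $c_*N$, where $c_*=2\sum_iz_i^2\log(1/M_{ii})>0$. By Hoeffding's inequality, the indices with $|\log M^j+c_*N|>N^{2/3}$ have probability at most $2e^{-cN^{1/3}}$. By Cauchy–Schwarz and (13), they contribute $o(N^{-1/4})$ to (14).

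There are at most $(2N+1)^q$ other indices. One of them therefore has $|a_j|\ge cN^{-q-1/4}$, and we take it as $j(N)$. □

For signed densities $\varpi$, define the value with the confounder path frozen at $(u_t)_t=L\Sigma_1^{1/2}x$:
$$V^\varpi(x)=\int G\ \nu(ds_1)\prod_{t=1}^T\varpi_t(a_t\mid s_t)\,da_t\ p_t(dr_t,ds_{t+1}\mid s_t,a_t,u_t).$$
Define $V^\pi$ for a deterministic policy by using point masses. For either kind of target, $0\le V^\pi\le1$ and $\eta^\pi=\int V^\pi\phi_P$.

**Lemma A.3.** *Suppose that each $\varpi_t(\cdot\mid s)$ vanishes outside a fixed ball and has $L^1$ norm at most $C$. Let $D=\prod_t\|\varpi_t\|_\infty<\infty$. Then*
$$\mathbb E[GW_j^\varpi]=\int V^\varpi e_j,\qquad\mathbb E[(W_j^\varpi)^2]\le DC_jM^{-j}.$$

*Proof.* Given $(X,B)$, the states, actions and rewards are independent of $Z$. Put
$$J(x,\mathbf b)=\mathbb E\Big[G\prod_t\varpi_t(A_t\mid S_t)\ \Big|\ X=x,\ B=\mathbf b\Big].$$
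The successive substitutions $a_t=b(s_t)+\mathbf b_t$ give $\int J(x,\mathbf b)\,d\mathbf b=V^\varpi(x)$. By (6), the density of $(B,Y,X)$ is $f_B(\mathbf b)\phi_K(y-m)\phi_I(x-y)$. Hence, for every integrable $g$,
$$\mathbb E\Big[G\,\frac{\prod_t\varpi_t(A_t\mid S_t)}{f_B(B)}\,\frac{g(Y)}{\phi_K(Y-m)}\Big]=\int V^\varpi\,(g*\phi_I).\tag{15}$$
Taking $g=e_j^-$ proves the first claim.

Where the weight is nonzero, $B$ is bounded. There $f_B(B)\ge c$, and $m$ lies in a fixed cube. The function $m\mapsto1/\phi_K(y-m)$ is convex, so on this cube it is at most the sum of its values at the vertices $m'$. Put $g=(e_j^-)^2\sum_{m'}\phi_K(\cdot-m')^{-1}$. Then
$$(W_j^\varpi)^2\le CD\,\frac{\prod_t|\varpi_t(A_t\mid S_t)|}{f_B(B)}\,\frac{g(Y)}{\phi_K(Y-m)}.$$
Apply (15) with $1$ in place of $G$ and $|\varpi|$ in place of $\varpi$. The expectation is at most $CD\int g$, and (11) finishes the proof. □

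### A.2 Proof of Theorem 5.1

By Lemmas A.1 and A.2(i), $\sum_j|c_j|\|e_j\|_1<\infty$. The expansion $\phi_P=\sum_jc_je_j$ therefore converges in $L^1$, and
$$\eta^\pi=\sum_jc_j\int V^\pi e_j.$$

**Step 1. Stochastic targets.** By Lemma A.3, each term retained in (9) is unbiased, with standard deviation at most $|c_j|C_j(nM^j)^{-1/2}$. Each omitted term is at most $|c_j|C_j$ in absolute value. By Minkowski's inequality, the root mean squared error is at most
$$\sum_j|c_j|C_j\min\{1,(nM^j)^{-1/2}\}\le n^{-\rho/2}\sum_j|c_j|C_jM^{-\rho j/2}.$$
The last sum is finite by Lemma A.2(i).

**Step 2. Deterministic targets.** Taylor's theorem and the moment conditions on $w$ give, uniformly in $s,u$,
$$\Big\|\int\pi_i(a\mid s)\,p_t(\cdot\mid s,a,u)\,da-p_t(\cdot\mid s,\pi(s),u)\Big\|_{TV}\le C2^{-\beta i}.$$
The frozen value is multilinear in these one-step kernels, and is bounded by the product of their total variation norms. Hence $\|V^{\Delta_l}\|_\infty\le C2^{-\beta|l|}$, and telescoping gives $V^\pi=\sum_lV^{\Delta_l}$.

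Lemma A.3 applies to $\Delta_l$ with $D\le C2^{d|l|}$. As in Step 1, the error of (10) is at most
$$\sum_{j,l}|c_j|C_j\min\{2^{-\beta|l|},\ 2^{d|l|/2}(nM^j)^{-1/2}\}.$$
Since $\min(x,y)\le x^{1-\rho}y^\rho$, this is at most
$$n^{-\rho/2}\Big(\sum_j|c_j|C_jM^{-\rho j/2}\Big)\Big(\sum_l2^{-\{\beta(1-\rho)-d\rho/2\}|l|}\Big).$$
The second sum is finite when $\rho<2\beta/(2\beta+d)$. □

### A.3 Proof of Theorem 4.1

The upper bounds follow from Theorem 5.1. For the lower bounds, we make the last reward depend on a Hermite function of the whole confounder path. The states carry this path forward in a code that the observer cannot read.

**Step 1. A perturbation that is hard to detect.** Choose a smooth, compactly supported $\psi:\mathbb R^d\to[0,1]$ equal to one on $\{|a|\le\bar C\}$. In the deterministic setting, dilate it so that its derivatives of order $\beta$ are bounded by $\bar C/2$. Whenever $\prod_t\psi(A_t)\ne0$, the vector $B$ lies in a fixed bounded set $\mathcal B$. By (6) and (11),
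$$\mathbb E\big[\mathbf 1_{\mathcal B}(B)\,\mathbb E(e_j(X)\mid B,Z)^2\big]=\mathbb E[\mathbf 1_{\mathcal B}(B)\,e_j^+(Y)^2]\le C_jM^j.$$

Take $j=j(N)$ from Lemma A.2, with the least $N$ for which the right side is at most $1/(16n)$. Then $c_*N\sim\log n$. Thus $F=e_j(X)$ satisfies
$$|F|\le1,\qquad\mathbb E\big[\mathbf 1_{\mathcal B}(B)\,\mathbb E(F\mid B,Z)^2\big]\le\frac1{16n},\tag{16}$$
and $|\mathbb EF|=|c_j|\ge n^{-\theta/2-o(1)}$. The constant $F=1/(4\sqrt n)$ also satisfies (16). We show that $\mathcal R_n\ge c|\mathbb EF|$ for both choices.

Since $L$ has a left inverse, $F$ is a bounded continuous function of $(U_1,\dots,U_T)$. Round each $U_t$ to a point $[U_t]$ of a finite grid, and let $\tilde F$ be this function at the rounded values. By dominated convergence, a sufficiently large and fine grid gives
$$|\mathbb E\tilde F|\ge\tfrac12|\mathbb EF|,\qquad\mathbb E\big[\mathbf 1_{\mathcal B}(B)\,\mathbb E(\tilde F\mid B,Z)^2\big]\le\frac1{4n}.\tag{17}$$

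**Step 2. Two families of kernels.** A *label* consists of a list of fewer than $T$ grid points and a flag $\iota\in\{0,1\}$. Let $\mathcal H$ be the finite set of labels. Choose $\mathcal S_0\subset\mathcal S$ with $J|\mathcal H|$ elements, where $J$ is a large integer.

For each $t=2,\dots,T$, fix a labelling $\ell_t:\mathcal S_0\to\mathcal H$ that uses each label $J$ times. At step 1, every state has the empty list and flag 1.

Let $\delta\in\{0,1\}$. Given $(s,a,u)$, the kernel at step $t$ reads the label of $s$, appends $[u]$ to its list, and draws a new flag $\iota'\sim\operatorname{Bernoulli}(\iota\psi(a))$.

- If $t<T$, the reward is zero. The next state is uniform among the $J$ states that have the new label under $\ell_{t+1}$.
- If $t=T$, the list determines $\tilde F$. The reward is Bernoulli with mean $(1+\delta\iota'\tilde F)/2$, and the next state is fixed.

On states that cannot be reached at step $t$, use a constant kernel. Each kernel is a mixture, with weights $\psi(a)$ and $1-\psi(a)$, of two laws that do not depend on $a$. It therefore satisfies the smoothness condition when that is required.

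Under the target policy the flag is always 1. The value is thus $(1+\delta\,\mathbb E\tilde F)/(2T)$, for every choice of labellings.

**Step 3. The states reveal almost nothing.** Draw the labellings independently and uniformly. Consider the draw of the $n$ states at step $t+1\le T$. Condition on all the Gaussian vectors, all earlier states and labels, and the $n$ new labels. These are independent of $\ell_{t+1}$, so the conditional law of the new states is invariant under permutations of $\mathcal S_0$. Given that they are distinct, they are therefore uniform over distinct tuples.

A repetition has probability at most $n^2/(2J)$, both for these states and for i.i.d. uniform states. The two laws are thus within $n^2/J$ in total variation. Later steps use $\ell_{t+1}$ only through the labels already drawn.

Replace these draws one step at a time. The data are then within $Tn^2/J$, in total variation, of an ideal experiment with i.i.d. trajectories. In that experiment, $S_2,\dots,S_T$ are independent and uniform, independently of $(U,Z,B,S_1)$, and the labels are carried along unobserved.

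**Step 4. Testing.** In the ideal experiment, all observations except $R_T$ have the same law for $\delta=0$ and $\delta=1$. Given them, $R_T$ is Bernoulli with mean
$$\frac12+\frac\delta2\prod_t\psi(A_t)\,\mathbb E(\tilde F\mid B,Z).$$
By (17), the $\chi^2$ divergence of $\delta=1$ from $\delta=0$ is at most $1/(4n)$ per trajectory. The total variation distance for $n$ trajectories is at most $\frac12(e^{1/4}-1)^{1/2}<0.27$. For large $J$, the two actual mixtures are therefore at distance at most $1/2$.

Their values differ by $g=|\mathbb E\tilde F|/(2T)$. Any estimator must err by at least $g/2$ with probability at least $1/4$ under one of the mixtures, and hence for some fixed labellings. Thus
$$\mathcal R_n\ge g/4\ge|\mathbb EF|/(16T).$$
This proves (i), and the lower bound $n^{-\theta/2-o(1)}$ in (ii).

**Step 5. The smoothness term.** For a deterministic target and $0<h\le1$, let $R_1$ be Bernoulli with mean
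$$\tfrac12+\tfrac\delta2h^\beta\psi\big((a-\pi(s))/h\big),$$
and make later states and rewards constant. These kernels are admissible, and their values differ by $h^\beta/(2T)$. The density of $A_1$ given $S_1$ is bounded, so the $\chi^2$ divergence per trajectory is at most $Ch^{2\beta+d}$. Taking $h=cn^{-1/(2\beta+d)}$ and testing as in Step 4 completes (ii).

**Step 6. The threshold.** By (3), $\theta\ge1$ if and only if $Q\preceq M$. Since $I-M=2(\Lambda+I)^{-1}$,
$$Q\preceq M\iff(\Lambda+P)^{-1}\succeq(\Lambda+\Lambda^2)^{-1}\iff P\preceq I+2K\iff I\preceq2\Sigma_0-\Sigma_1.$$
The same equivalences hold with strict inequalities. This proves (iii). □

### A.4 Proofs of Corollaries 4.2 and 4.3

Rotate $U$ so that $L^\top L=\operatorname{diag}(\gamma_1,\dots,\gamma_q)$. The $\gamma_i$ are the nonzero eigenvalues of the confounder covariance $LL^\top$. Gaussian conditioning gives
$$\Sigma_0=(I+v_0L^\top L)^{-1},\qquad\Sigma_1=(I+v_1L^\top L)^{-1},$$
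so all our matrices are diagonal. In a coordinate with eigenvalue $\gamma$, using the notation (4),
$$\Lambda=\frac\omega\sigma,\qquad Q=\frac{1-\sigma\omega}{1+\sigma\omega},\qquad M=\frac{1-\sigma/\omega}{1+\sigma/\omega}.$$
Hence $\theta=\min_if(\gamma_i)/g(\gamma_i)$, where $f=\operatorname{artanh}(\sigma\omega)$ and $g=\operatorname{artanh}(\sigma/\omega)$.

Now $f\ge g$ if and only if $\omega\ge1$, that is, $v_0\le v_1/(2+\gamma v_1)$. This condition is strictest at the largest eigenvalue, which proves the threshold.

It remains to show that $f/g$ decreases in $\gamma$ on the half-line where $\omega\le1$. Let $\mathcal D=-\gamma\,d/d\gamma$. From (4),
$$\mathcal D\log\sigma^2=1-\sigma^2,\qquad\mathcal D\log\omega^2=1-\sigma^2-\frac{\omega^4-\sigma^4}{2\omega^2}.$$
It follows that
$$\mathcal Dg=\frac{\sigma(\omega^2+\sigma^2)}{4\omega},\qquad\mathcal Df-\mathcal Dg=\frac{\sigma(1-\sigma^2)(3\omega^2-\omega^4-\sigma^2-\sigma^2\omega^2)}{4\omega(1-\sigma^2\omega^2)}.$$
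As $\sigma<\omega\le1$, the last factor in the numerator exceeds $2\omega^2(1-\omega^2)\ge0$. Thus $\mathcal Df>\mathcal Dg>0$ while $f\le g$, so $\mathcal D\log(f/g)>0$. This proves Corollary 4.2.

In model (5), $\gamma v_1=v$ and $v_0=v_1(1-\tau k/d)$. Substitution gives the inequality in Corollary 4.3(i). Since $\tau<1$, it implies $d-k<d/(2+v)$. The right side is below $d/2$, and is below 1 when $v\ge d$.

For (ii), $\omega^2/\sigma^2-1=2\gamma(v_1-v_0)/(1+\gamma v_0)\asymp1/d$ in both regimes. Hence $g=\frac12\log d+O(1)$ and $\sigma\omega\sim1/(1+v)$. For fixed $\alpha_0$, this gives $f\sim1/(\gamma d\alpha_0^2)$. For fixed $v$, it gives $f\to\frac12\log(1+2/v)$. □

### A.5 Proof of Proposition 5.2

A rotation of $U$ is absorbed by the rotation that diagonalises $K$, and our bounds hold for every choice of the latter. We may therefore assume that no rotation is needed. Fix $C'$, and condition on a fit whose error is $\epsilon\le C'n^{-1/2}$.

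Let $\mathbb P$ be the true law of one trajectory together with $U$. Let $\mathbb P'$ be the law with behaviour $(\hat b,\hat\Xi)$ and the same $L$, $\nu$ and kernels. The two models have the same policy value.

The constants in the proof of Theorem 5.1 are locally uniform in $(b,\Xi)$, because $\Lambda\succ I$ and $\|Q_\rho\|<1$ are open conditions. For large $n$, the event $E=\{|\hat\eta-\eta^\pi|>xn^{-\rho/2}\}$ therefore has $\mathbb P'^{\otimes n}(E)\le C/x^2$.

The kernels cancel from the likelihood ratio, leaving
$$\frac{d\mathbb P}{d\mathbb P'}=\frac{\phi_\Xi(U,Z,B)}{\phi_{\hat\Xi}(U,Z,B')},\qquad B_t=A_t-b(S_t),\quad B'_t=A_t-\hat b(S_t).$$
Since $|B-B'|\le\sqrt T\epsilon$, the logarithm of this ratio is at most $C\epsilon(1+|(U,Z,B')|^2)$ in absolute value. Under $\mathbb P'$, the vector $(U,Z,B')$ is Gaussian. The inequality $(e^y-1)^2\le y^2e^{2|y|}$ then gives $\chi^2(\mathbb P,\mathbb P')\le C\epsilon^2$ for small $\epsilon$. By Cauchy–Schwarz,
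$$\mathbb P^{\otimes n}(E)\le(1+C\epsilon^2)^{n/2}\,\mathbb P'^{\otimes n}(E)^{1/2}\le\frac{Ce^{CC'^2}}x.$$
Taking first $C'$ and then $x$ large completes the proof. □
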